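\documentclass[11pt]{amsart}
\usepackage{amssymb}

\newcommand{\N}{{\mathbb N}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\blk}[4]{\begin{pmatrix} #1 & #2 \\ #3 & #4 \end{pmatrix}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title[a short proof that Sullivant's large gaps are rare]
{a short proof that \\ Sullivant's large gaps are rare}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Sullivant found margins of binary contingency tables for which linear programming misses the
true lower bound on a cell entry by an exponentially large amount, and O'Shea showed that these
margins are rare. We give a short proof of O'Shea's theorem from first principles. After half of
the $2 \times 2$ slices of a table are turned through $180^\circ$, all slices play the same role
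and the moves that preserve the margins are governed by one linear equation.
\end{abstract}

\maketitle

\section{Introduction}

An agency that publishes some margins of a confidential table needs to know how tightly they
confine each cell. The best lower bound on a cell is the value of an integer program, and it is
tempting to solve the linear relaxation instead. The difference between the two values is the
{\em gap} of the released margins. How often is it large?

For each $n \geq 4$, Sullivant \cite{Sul} gave a model $\Delta_n$ on $n$ binary variables and a
table $u$ whose margins have gap $2^{n-3}-1$. He used a bound of Ho\c{s}ten and Sturmfels
\cite[Corollary 4.3]{HS} which comes from Gr\"obner bases. O'Shea \cite[Theorem 1.1]{OS} then
proved that the margins arising from this construction are rare, in a sense that he made precise
with standard pairs. Later work includes Watson's computational study of small tables \cite{Wat}
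and, for general integer programs, the asymptotic density bounds of Oertel, Paat and Weismantel
\cite{OPW}.

Let $A$ be the matrix that computes the margins for $\Delta_n$, and let $M(q)$ be the set of
margins of tables whose entries total $q$. The remaining terms are defined in Sections 2 and 3.

\begin{theorem}[O'Shea] \label{thm:main}
Let $n \geq 4$ and $m = 2^{n-3}$. Sullivant's margin $Au$ lies in the image of exactly one
standard pair $P$, and $Ax$ has gap $m-1$ for every $x \in P$ with $x \geq u$. The margins in $AP$
are rare: for each $q \geq 1$ the set $AP \cap M(q)$ lies in an affine space of dimension
$2^{n-1}$, whereas $M(q)$ has dimension $2^{n-1}+2^{n-2}-1$. Moreover,
\begin{equation} \label{eq:rare}
\frac{|AP \cap M(q)|}{|M(q)|} \ \leq \ \Bigl(1+\frac{q}{6m}\Bigr)^{-(2m-1)}.
\end{equation}
\end{theorem}

This is the precise form of the theorem given in \cite[\S 3]{OS}, with the explicit estimate
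\eqref{eq:rare} added. The original proof uses a rank formula for hierarchical models
\cite[Theorem 2.6]{HoSu}, shows that Sullivant's move is a circuit, and passes to a reduced
Gr\"obner basis through the theory of Lawrence liftings. It then needs three propositions on
pairs, two of which divide into four cases.

The proof below quotes no earlier result. In Section 2 we relabel the cells so that the whole
kernel of $A$ can be written in one line, and we read Sullivant's gap off that line. In Section 3
we prove the theorem; one proposition with two cases shows both that $P$ is standard and that it
is unique. The improving moves in that proposition are O'Shea's, and the table $u$ and its
fractional optimum are Sullivant's. The closing section, which the proof does not use, adds that
no margins other than those named in the theorem have so large a gap.

\section{A Block Description Of Sullivant's Large Gaps}

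A {\em table} is a vector $x$ of non-negative integers indexed by the {\em cells}
$c \in \{0,1\}^n$, and $e_c$ is the unit table at $c$. For $F \subseteq [n]$, the $F$-margin of $x$
is obtained by summing over the coordinates outside $F$. The {\em margin} $Ax$ is the list of the
$F$-margins for the $n$ facets of $\Delta_n$, which are
$$
[n-1], \qquad ([n-2] \setminus \{r\}) \cup \{n\} \ \ (1 \leq r \leq n-2), \qquad \{n-1,n\}.
$$
The {\em cost} of $x$ is its entry in the cell $\omega = (0,\ldots,0)$. A table is {\em optimal}
if no table with the same margin costs less. For a margin $b$, the number $\gap(b)$ is the least
cost of a table with margin $b$, minus the least cost of a real vector $y \geq 0$ with $Ay = b$.

Throughout, $m = 2^{n-3} \geq 2$. Write the cells as $(i|k|l)$ with $i \in \{0,1\}^{n-2}$ and
$k,l \in \{0,1\}$, and write $0$ for the zero index $i$. Call $i$ {\em even} or {\em odd}
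according to its coordinate sum; there are $m$ indices of each kind. The {\em slice} of $x$ at $i$
is the $2 \times 2$ matrix $(x_{(i|k|l)})$ with row index $k$ and column index $l$. The {\em block}
$x[i]$ is this slice, given a half turn when $i$ is odd:
$$
x[i] = \blk{x_{(i|0|0)}}{x_{(i|0|1)}}{x_{(i|1|0)}}{x_{(i|1|1)}} \ \ (i \text{ even}), \qquad
x[i] = \blk{x_{(i|1|1)}}{x_{(i|1|0)}}{x_{(i|0|1)}}{x_{(i|0|0)}} \ \ (i \text{ odd}).
$$
The half turn absorbs the alternating signs of the folklore checkerboard vector
\cite[Lemma 2.4]{OS}, so that no argument after the next lemma depends on parity.

\begin{lemma} \label{lem:kernel}
The real kernel of $A$ consists of the vectors $g = g(t,a)$ with blocks
$$
g[i] = \blk{a_i}{-a_i}{t-a_i}{a_i-t}, \qquad \text{where} \quad \sum_i a_i = mt.
$$
Such a vector is integral exactly when $t$ and all the $a_i$ are integers.
\end{lemma}

\begin{proof}
The $[n-1]$-margin of $g$ vanishes when every row of every block sums to zero. Equivalently, each
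$g[i]$ has the displayed shape with some number $t_i$ in place of $t$. The slice at $i$ then has
column sums $(t_i,-t_i)$ if $i$ is even and $(-t_i,t_i)$ if $i$ is odd.

The margins for the next $n-2$ facets add the column sums of two slices whose indices are adjacent
in the cube $\{0,1\}^{n-2}$. Adjacent indices have opposite parity and the cube is connected, so
these margins vanish exactly when the $t_i$ have a common value $t$.

The $\{n-1,n\}$-margin is the sum of all the slices. Its rows and columns now sum to zero, so it
vanishes exactly when its top left entry does. That entry is
$\sum_{i \text{ even}} a_i + \sum_{i \text{ odd}} (a_i - t) = \sum_i a_i - mt$.
The assertion on integrality is read off the blocks.
\end{proof}

\begin{example} \label{ex:sul}
Sullivant's move $f$ is the case $t=1$, $a_0 = m$, with all other $a_i$ zero. His table $u$ is the
positive part of $f$ with one unit removed from $\omega$. Thus, for $i \neq 0$,
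\begin{align*}
f[0] &= \blk{m}{-m}{1-m}{m-1}, & f[i] &= \blk{0}{0}{1}{-1}, \\
u[0] &= \blk{m-1}{0}{0}{m-1},  & u[i] &= \blk{0}{0}{1}{0}.
\end{align*}
\end{example}

Let $\tau = \operatorname{supp}(f) \setminus \{\omega\}$, a set of $4m+1$ cells. The cells outside
$\tau$ are $\omega$ and the top rows of the blocks with $i \neq 0$. Let $P$ be the set of tables
that agree with $u$ outside $\tau$.

\begin{lemma} \label{lem:optimal}
Every $x \in P$ is optimal, and $\gap(Ax) = m-1$ if also $x \geq u$. The only table with margin
$Au$ is $u$.
\end{lemma}

\begin{proof}
Any table $y$ with $Ay = Ax$ is of the form $x - g(t,a)$ with $t$ an integer. For $i \neq 0$ the
top row of $y[i]$ is $(-a_i, a_i)$, which forces $a_i = 0$. Hence $y = x - tf$. Its cost $m-1-mt$
is non-negative, so $t \leq 0$ and $x$ is optimal. If $x = u$, the top right entry of $y[0]$ is
$mt$, so $t = 0$ and $y = u$. Finally, if $x \geq u$ then the real vector $x - \frac{m-1}{m} f$ is
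non-negative and has cost zero, so $\gap(Ax) = m-1$.
\end{proof}

\section{Rarity Of The Large Gaps Via One Standard Pair}

Standard pairs were introduced in \cite{STV}; we use them as in \cite[\S 3]{OS}. Given a set $\rho$
of cells and a table $\gamma$ that vanishes on $\rho$, the {\em pair} $(\gamma,\rho)$ is the set of
tables that agree with $\gamma$ outside $\rho$. A pair is {\em associated} if all its members are
optimal, and {\em standard} if it is maximal under inclusion among the associated pairs. By
Lemma~\ref{lem:optimal}, the pair $P = ((m-1)e_\omega, \tau)$ is associated. We first deduce the
theorem from the following statement.

\medskip
\noindent {\bf Claim:} {\em Every associated pair whose image contains $Au$ is a subset of $P$.}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $u \in P$, the Claim applies to every associated pair that contains $P$, so $P$ is standard.
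Any standard pair whose image contains $Au$ lies in $P$, and hence equals $P$ by maximality. The
assertion about gaps is in Lemma~\ref{lem:optimal}.

By Lemma~\ref{lem:kernel}, the $2m$ top left entries $a_i$ of a kernel vector can be chosen freely
and they determine it. So the columns of $A$ at the other $6m$ cells, which include $\tau$, are a
basis of the column space. The set $M(q)$ contains $q$ times each column and lies in the hyperplane
of vectors with coordinate sum $nq$. Its dimension is therefore $6m-1 = 2^{n-1}+2^{n-2}-1$. The
tables in $P$ with total $q$, and so their margins too, lie in an affine space of dimension
$|\tau|-1 = 4m = 2^{n-1}$.

There are at most $\binom{q+4m}{4m}$ tables in $P$ with total $q$. On the other hand, the
$\binom{q+6m-1}{6m-1}$ tables with total $q$ that are supported on the $6m$ basis cells have
distinct margins. The left side of \eqref{eq:rare} is thus at most
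\[
\binom{q+4m}{4m} \bigg/ \binom{q+6m-1}{6m-1}
\ = \prod_{r=4m+1}^{6m-1} \frac{r}{q+r} \ \leq \ \Bigl(1+\frac{q}{6m}\Bigr)^{-(2m-1)}. \qedhere
\]
\end{proof}

The estimate applies to small counts as well as large ones. Every table in $P$ has total at least
$m-1 \geq m/2$, so the proportion in \eqref{eq:rare} is at most $(12/13)^{2m-1}$ for all $q$.

It remains to prove the Claim. It rests on the fact that one more unit anywhere outside $\tau$
destroys the optimality of $u$. The moves that show this are those of \cite[Proposition 3.5]{OS},
together with $f$, written in blocks.

\begin{proposition} \label{pro:unit}
If $c \notin \tau$ then $u + e_c$ is not optimal.
\end{proposition}

\begin{proof}
The cell $c$ is either the top left cell of some block or the top right cell of a block $j \neq 0$.

(a) Suppose that $c$ is a top left cell. Let $a_i$ be the top left entry of block $i$ of $u+e_c$.
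These entries sum to $m$, so we may subtract $g(1,a)$. This leaves the blocks
$$
\blk{0}{a_0}{a_0-1}{m-a_0} \ \text{ at } 0, \qquad \blk{0}{a_i}{a_i}{1-a_i} \ \text{ at } i \neq 0.
$$
Since $a_0 \in \{m-1,m\}$ and every other $a_i$ is $0$ or $1$, this is a table, and its cost is zero.

(b) Suppose that $c$ is the top right cell of block $j \neq 0$. Let $s_j$ be the kernel vector with
$t = 0$, $a_0 = 1$, $a_j = -1$ and all other $a_i$ zero. Its positive entries are $1$'s on the
diagonal of block $0$ and on the antidiagonal of block $j$. The table $u+e_c$ is positive in these
four cells, so $u + e_c - s_j$ is a table of smaller cost.
\end{proof}

\begin{proof}[Proof of the Claim]
Let $(\gamma,\rho)$ be an associated pair whose image contains $Au$. It contains $u$, by
Lemma~\ref{lem:optimal}. For each $c \in \rho$ it also contains $u+e_c$, which is therefore optimal.
Proposition~\ref{pro:unit} now gives $\rho \subseteq \tau$. So every member of $(\gamma,\rho)$
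agrees with $u$ outside $\tau$, and belongs to $P$.
\end{proof}

\section{Closing Remarks}

Theorem~\ref{thm:main} concerns the margins that come from Sullivant's table. It leaves open
whether unrelated margins of $\Delta_n$ might have an equal or larger gap. The block description
rules this out. We have not found the following statement in the literature.

\begin{proposition} \label{pro:all}
If $x$ is optimal and $\gap(Ax) \geq m-1$, then $x \in P$ and $x \geq u$. Hence the largest gap for
$\Delta_n$ is $2^{n-3}-1$, and exactly $\binom{q+3}{2^{n-1}}$ margins in $M(q)$ attain it.
\end{proposition}

\begin{proof}
By hypothesis there is a real kernel vector $g = g(t,a) \leq x$ with $a_0 \geq m-1$.

Suppose that $|t| \geq 1$. Then $g/|t| = g(\pm 1, a') \leq x$, where $a'_0 > 0$. As the $a'_i$ have
an integer sum, we can round each to its floor or ceiling, with $a'_0$ going to its ceiling, and
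keep that sum. Every entry of $g(\pm 1,a')$ moves to its own floor or ceiling, so we obtain an
integral kernel vector that is at most $x$ and has positive cost. This contradicts optimality.
Therefore $|t| < 1$.

The diagonal entries of $x[0]$ are integers bounded below by $a_0 \geq m-1$ and by $a_0 - t > m-2$
respectively, so $x[0] \geq u[0]$. Since $x - s_j$ cannot be a table, each block $x[j]$ with
$j \neq 0$ has a zero at top right, forcing $a_j \geq 0$, or at bottom left, forcing $a_j \geq t$.
Now use $a_0 = mt - \sum_{j \neq 0} a_j$. If $t \leq 0$, every such $a_j$ is at least $t$, which
gives the contradiction $a_0 \leq (m-1)|t| < m-1$. So $t > 0$ and every $a_j$ is non-negative. A
zero at bottom left of some $x[j]$ with $j \neq 0$ would then give $a_0 \leq (m-1)t < m-1$. Hence
$x \geq u$.

If $x \geq u + e_c$ for some $c \notin \tau$, the move that improves $u+e_c$ in
Proposition~\ref{pro:unit} would improve $x$ as well. So $x \in P$. By Lemma~\ref{lem:optimal}, the
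margins with gap at least $m-1$ are thus exactly the $A(u+y)$ with $y$ a table supported on $\tau$,
and all have gap $m-1$. Distinct $y$ give distinct margins, and the entries of $u$ total $4m-3$, so
$M(q)$ contains $\binom{q-(4m-3)+4m}{4m} = \binom{q+3}{4m}$ of them.
\end{proof}

In particular, the bound \eqref{eq:rare} holds for the set of all margins of $\Delta_n$ whose gap is
at least $2^{n-3}-1$. We make no claim here about smaller gaps or about other models, for which
\cite[\S 4]{OS} gives computational evidence of rarity.

\end{document}
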